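# A SHARP LOWER BOUND FOR RECOVERING THE BOUNDARY CORRECTION FROM PLANAR NEAREST NEIGHBOR DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $M$ independent uniform points in a smooth planar set of area one, the boundary correction to the nearest neighbor moments is proportional to the perimeter. We determine how accurately the perimeter can be recovered from the $M$ first nearest neighbor distances. Under a rolling disc condition with a fixed small radius, the minimax mean squared error is $(16/\pi+o(1))/\log\log M$. The lower bound covers every function of the distances and already holds for ellipses.

Moreover, if two such sets have equal perimeters, the total variation distance between the laws of their distance vectors tends to zero. In this setting the first boundary correction is therefore barely observable, and no further feature of the set is observable at all.

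**Keywords:** nearest neighbor, boundary, minimax lower bound, Poisson approximation

## 1 INTRODUCTION

Let $(X_i)_{i=1}^M$ be independent and uniform on a smooth open set $\mathcal C\subset\mathbb R^2$ of area one and perimeter $L$, and let $d_i$ be the distance from $X_i$ to its nearest neighbor. Refining [5], Liitiäinen, Corona and Lendasse [10] proved an expansion that here reads

$$E[d_1^\alpha]=\frac{\Gamma(1+\alpha/2)}{(\pi M)^{\alpha/2}}+c_\alpha LM^{-(\alpha+1)/2}+O(M^{-1-\alpha/2}\log^{4+\alpha}M),\qquad\alpha>0,\tag{1}$$

where $c_\alpha$ depends only on $\alpha$. One could try to extract more geometry by adding terms, as is done on closed manifolds in [13], or by replacing moments with other statistics. We find the exact limit of such improvements for a single sample.

The plane is the critical dimension for this question. Averages of functions of the distances fluctuate on the relative scale $M^{-1/2}$ [3], which is also the relative size of the boundary term in (1). One might conclude that $L$ cannot be estimated consistently. We show that it can, but only at the rate $(\log\log M)^{-1/2}$, and that asymptotically the distances reveal nothing else about $\mathcal C$.

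Several lines of work are related. Boundary bias in nearest neighbor estimators is bounded in [6]. When the positions $X_i$ are observed, the perimeter can be estimated at the rate $M^{-2/3}$ up to logarithms [1]. The closest results concern the largest distance. Its planar limit law is Gumbel [11], and the perimeter enters through a correction of order $(\log M)^{-1/2}$ [12]. The tail asymptotics behind that correction also drive our estimator, which pools them over about $\log M$ scales. Poisson process approximations for large distances appear in [4]. We know of no earlier lower bound for recovering the boundary term from the whole vector of distances.

The difficulty is that this vector consists of $M$ dependent real numbers, observed exactly. We show that it contains an approximately independent Poisson process, which masks the local dependence of the distances that carry information. The argument uses the local comparison of the Stein–Chen method [2] and Kerstan's expansion [8, 14].

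Section 2 states the results. Sections 3 and 4 contain the geometric and probabilistic lemmas, and Section 5 proves the theorems.

## 2 MAIN RESULTS

### 2.1 Basic Definitions

We write $|A|$ for Lebesgue measure, $B(x,r)$ for an open disc, and $\mathcal H$ for the half-plane $\{x_1\ge0\}$. Put

$$\ell=\log M,\qquad\delta=(\log\ell)^{-1/2},\qquad r_u=\sqrt{u/\pi},\qquad\psi(u)=e^{u/2}(1+u)^{-1/2},$$

$$G(u)=\int_0^{r_u}\big(e^{-|B((s,0),r_u)\cap\mathcal H|}-e^{-u}\big)\,ds.$$

The function $\psi$ is increasing. The law of $(d_1,\dots,d_M)$ is denoted by $P_{\mathcal C}$.

The symbol $\lesssim$ hides a constant, and $\tilde O$ hides a fixed power of $\ell$. We write $U\approx V$ if the total variation distance $d_{TV}$ between the laws of $U$ and $V$ tends to zero. All estimates are for large $M$ and are uniform over the class defined next.

### 2.2 The Information in the Distances

For fixed $\rho>0$, let $\mathcal K_\rho$ consist of the sets satisfying the following conditions.

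A1) $\mathcal C\subset\mathbb R^2$ is bounded and open, has area one, and has a $C^2$ boundary.

A2) Every point of $\partial\mathcal C$ lies on the boundaries of two open discs of radius $\rho$, one contained in $\mathcal C$ and one disjoint from it.

Integrating along inner normals gives $L(\mathcal C)\le2/\rho$. With $h(t)=\int_0^{\min(t,\ell/10)}\psi(u)\,du$, define

$$\hat L_M=\frac{\sum_{i=1}^Mh(\pi Md_i^2)-M\int_0^{\ell/10}\psi(u)e^{-u}\,du}{\sqrt M\int_0^{\ell/10}\psi(u)G(u)\,du}.\tag{2}$$

**Theorem 1.** *Let $\mathcal K\subset\mathcal K_\rho$ be a family whose set of perimeters contains an interval of positive length. Then*

$$\inf_{\hat L}\sup_{\mathcal C\in\mathcal K}E\big[(\hat L(d_1,\dots,d_M)-L(\mathcal C))^2\big]=\frac{16/\pi+o(1)}{\log\log M},$$

*where the infimum is over all measurable functions. The estimator (2) attains the upper bound uniformly over $\mathcal K_\rho$.*

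**Theorem 2.** *Uniformly over $\mathcal C,\mathcal C'\in\mathcal K_\rho$,*

$$d_{TV}(P_{\mathcal C},P_{\mathcal C'})\le\frac{\sqrt\pi}{8}\,|L(\mathcal C)-L(\mathcal C')|\sqrt{\log\log M}+o(1).$$

Both theorems concern first neighbors, the uniform density and known area. We make no claim about higher neighbors.

**Example 1.** Theorem 1 applies to the ellipses of area one with axis ratio at most two. Restricting $\mathcal C$ to this one-parameter family does not even improve the constant.

**Example 2.** Let $\mathcal C$ be the union of two separated discs of area $1/2$, and let $\mathcal C'$ be an ellipse with the same area and perimeter as $\mathcal C$. By Theorem 2, no test based on the distances distinguishes them asymptotically better than a coin toss.

## 3 PROPERTIES OF THE SET $\mathcal C$

### 3.1 Edges Near the Boundary

Let $\omega$ be a unit rate Poisson process on $\Omega=\sqrt M\,\mathcal C$. We return to a fixed sample size in Section 5.

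Suppose that $y$ is the nearest neighbor of $x$ in a configuration, and put $r=\|x-y\|$.

- If $x$ is not the nearest neighbor of $y$, then $(x,y)$ is an *edge of type 1*. Its *tail* is $x$ and its *region* is $B(x,r)$.
- Otherwise $\{x,y\}$ is a single *edge of type 2*. Its tails are $x,y$ and its region is $B(x,r)\cup B(y,r)$, of area $\beta\pi r^2$ with $\beta=4/3+\sqrt3/(2\pi)$.

The region $R_e$ of an edge $e$ contains no points except its tails. Its center of symmetry is the *anchor* of $e$, its area $u$ is the *size*, and $z=(\text{type},u)$ is the *value*. The values determine the multiset of nearest neighbor distances. Integrals in $z$ include a sum over the two types.

By the Mecke formula [9], the values have intensity $\nu_{\mathcal C}(z)=\iint k_\Omega\,da\,d\theta/2\pi$. Here $a$ is the anchor, $\theta$ is the direction, and for the two types respectively

$$k_\Omega=1_{\{x,y\in\Omega\}}\big(e^{-|B(x,r)\cap\Omega|}-e^{-|(B(x,r)\cup B(y,r))\cap\Omega|}\big),\qquad k_\Omega=\frac{1_{\{x,y\in\Omega\}}}{2\beta}e^{-|R_e\cap\Omega|}.$$

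At depth more than $2r$ in $\Omega$, these equal $f(1,u)=e^{-u}-e^{-\beta u}$ and $f(2,u)=e^{-u}/(2\beta)$. Following [10], we integrate over the depth. With anchor $(s,0)$, set

$$g(z)=\int_0^{2r}\int_0^{2\pi}(k_{\mathcal H}-f(z))\,\frac{d\theta}{2\pi}\,ds.$$

**Lemma 1.** *For values with $r\le\sqrt\ell$, and for $r_u\le\sqrt\ell$, respectively,*

$$\nu_{\mathcal C}=Mf+\sqrt MLg+\tilde O(e^{-u/2}),\qquad\int_\Omega e^{-|B(x,r_u)\cap\Omega|}dx=Me^{-u}+\sqrt MLG(u)+\tilde O(1).\tag{3}$$

*For all $u>0$,*

$$g\ge-2rf,\qquad|g(1,u)|\lesssim\psi(u)f(1,u),\qquad|g(2,u)|\lesssim\frac{\psi(u)}{1+u}f(2,u).\tag{4}$$

*As $u\to\infty$, we have $2g(1,u)\sim G(u)\sim\frac{\sqrt\pi}{2}u^{-1/2}e^{-u/2}$.*

*Proof.* By (A2), within distance $10\ell$ of a boundary point, $\Omega$ differs from its tangent half-plane only in a strip of half-width $\tau=100\ell^2/(\rho\sqrt M)$. A half-plane containing the endpoints of an edge contains its anchor, and hence half of its region. Therefore $|R_e\cap\Omega|\ge u/2-o(1)$, and $k_\Omega,k_{\mathcal H}\lesssim e^{-u/2}$.

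Integrate $k_\Omega-1_\Omega(a)f$ in normal coordinates, whose Jacobian is $1+\tilde O(M^{-1/2})$. Replacing $\Omega$ by the half-plane changes the exponents by $O(\ell\tau)$. For fixed $\theta$, it changes the indicator on a set of depths of measure at most $4\tau$. Since $\partial\Omega$ has length $\sqrt ML$, the first formula in (3) follows. The second is proved in the same way.

For $0\le s\le r=r_u$,

$$|B((s,0),r)\cap\mathcal H|=u/2+2\int_0^s\sqrt{r^2-t^2}\,dt\ge u/2+rs.$$

Substituting $s=s'/r$ and using dominated convergence gives $G(u)\sim e^{-u/2}/(2r)$. In $g(1,u)$, the same substitution makes the fraction of directions with $y\in\mathcal H$ tend to $1/2$. The subtracted terms contribute $O(re^{-\beta u/2}+re^{-u})$, so $g(1,u)\sim G(u)/2$. For $u\le1$ we have $|g(1,u)|\lesssim u$, because $k_{\mathcal H},f\le u$.

For type 2 at depth $s\le2r$, the fraction of admissible directions is $O(s/r)$. The region contains a disc of radius $r/2$ about the anchor, so $|R_e\cap\mathcal H|-u/2\gtrsim rs$. Hence $|g(2,u)|\lesssim r^{-3}e^{-u/2}+re^{-u}$ for $u\ge1$, and $g(2,u)$ is bounded for $u\le1$. Finally, $k_{\mathcal H}\ge0$ gives $g\ge-2rf$. □

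### 3.2 Unions of Two Regions

**Lemma 2.** *There is an absolute constant $c\in(0,1/4]$ with the following property. If $e,e'$ are distinct edges of one configuration, with sizes $u\ge v\ge u/2$, then*

$$|R_e\cup R_{e'}|\ge(1+c)u,\qquad|(R_e\cup R_{e'})\cap H|\ge(1/2+c)u$$

*for every closed half-plane $H$ containing their endpoints.*

*Proof.* Scale so that $u=1$. We use only that a tail $x'$ of $e'$ lies outside the open set $R_e$, which is a closed condition. The claims are clear if the regions are disjoint, and the second is clear if $R_e\subset H$. Up to translation, the remaining parameters lie in a compact set. It therefore suffices to rule out the areas $1$ and $1/2$.

Let $B'\subset R_{e'}$ be the disc centered at $x'$. Area $1$ forces $B'\subset\overline{R_e}$, and so $x'\in R_e$, a contradiction. Area $1/2$ forces the anchor of $e$, and hence its tails, onto $\partial H$. Then $R_e$ is symmetric about $\partial H$ and $B'\cap H\subset\overline{R_e}$. Reflection again gives $B'\subset\overline{R_e}$. □

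The letter $c$ denotes this constant from now on.

**Lemma 3.** *For fixed $K$, put*

$$J_K(u,v)=\int_{\|y\|\le K\sqrt{1+u\vee v}}e^{-|B(0,r_u)\cup B(y,r_v)|}\,dy.$$

*Then $\psi(u)\psi(v)J_K(u,v)$ is integrable over $[0,\infty)^2$ and summable over pairs of nonnegative integers.*

*Proof.* Let $u\ge v$. The area $X=|B(y,r_v)\setminus B(0,r_u)|$ is at least $r_u\min(\|y\|,r_u)-(u-v)$. Using $e^{-X}\le e^{-X/4}$, we get $J_K\lesssim e^{-u+(u-v)/4}/(1+u)$. Thus $\psi(u)\psi(v)J_K\lesssim e^{-(u-v)/4}(1+u)^{-3/2}$. □

### 3.3 A Common Core

Fix $0<\gamma<\rho^2$, on which constants may now depend. Translate $\mathcal C$ so that it contains $B(0,\rho)$. Unit lattice squares are called *cells*.

In the lattice of mesh $\lfloor M^{1/4}\rfloor$, choose a centered square $Q^+\subset\Omega$ of area $(\gamma+o(1))M$. Choose also some mesh squares in $\Omega\setminus Q^+$, the same number for every $\mathcal C$, so that the uncovered area lies between $M^{3/4}$ and $O(M^{3/4})$. This is possible because the mesh squares meeting $\partial\Omega$ have total area $O(M^{3/4})$.

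The *core* of $Q^+$, or of a chosen square, consists of its cells at distance at least $\ell$ from its boundary. Let $Q$ be concentric with $Q^+$ and of half its side. Fix three squares $W_1,W_2,W_3\subset Q$, with areas of order $M$ and mutual distances at least $\ell$.

The intervals $[2^{-i-1},2^{-i})$ and $[i+1,i+2)$, $i\ge0$, are called *bins*. Let $I$ be the union of the $O(\ell)$ bins that meet $[M^{-2},(1+c)\ell]$. With probability $1-o(1)$, every edge has its size in $I$. Indeed, the second formula in (3) excludes $\pi r^2>(1+c)\ell$, and the first excludes the other sizes.

Let $D$ be the multiset of values with sizes in $I$. All intensities below are restricted to these sizes. The presence of such an edge depends only on the points within $2\sqrt\ell$ of its anchor.

Put $u_*=\lceil(\log\ell)^2\rceil$. An edge contributing to $D$ is *kept* if it is anchored in the core of $Q^+$, or if it is anchored in another core and has size below $u_*$. The other edges contributing to $D$ are *selected*. Let $D_0$ be the multiset of kept values. By locality and translation invariance, **the law of $(\omega\cap Q,D_0)$ does not depend on $\mathcal C$.**

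## 4 AUXILIARY RESULTS FOR NEAREST NEIGHBORS

### 4.1 Poisson Smoothing

We write $\operatorname{Poi}(\nu)$ for a Poisson process of values with intensity $\nu$, independent of everything else. Put $\Delta_zF(D)=F(D+\{z\})-F(D)$.

We use two standard facts [9, Chapters 12, 18, 19]. If $|F|\le1$ and $k\in\{1,2\}$, then

$$\Big|E\int\varphi\,\Delta_{z_1}\cdots\Delta_{z_k}F(\operatorname{Poi}(\nu))\,dz\Big|\le\Big(k!\int\frac{\varphi(z_1,\dots,z_k)^2}{\nu(z_1)\cdots\nu(z_k)}\,dz\Big)^{1/2}.\tag{5}$$

This is the Cauchy–Schwarz inequality for $F$ and a multiple Wiener–Itô integral. If $\nu$ and $\nu+\eta$ are finite intensities and $0<s<1$, then

$$\frac d{ds}EF(\operatorname{Poi}(\nu+s\eta))=E\int\eta(z)\Delta_zF(\operatorname{Poi}(\nu+s\eta))\,dz.\tag{6}$$

The next lemma is essentially due to Roos [14]. We include its proof by Kerstan's method [8].

**Lemma 4.** *Let $N_i$ be finitely many independent point processes, each with at most one point. Let $\mu_i$ be their intensities and $\mu=\sum_i\mu_i$. Then $d_{TV}(\sum_iN_i,\operatorname{Poi}(\mu))\lesssim\kappa$, where $\kappa=\sum_i\int\mu_i^2/\mu$.*

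*Proof.* Work in the convolution algebra of signed measures on multisets. Write the law of $N_i$ as $1+m_i$. Then $\operatorname{Poi}(\mu)$ has law $e^m$, where $m=\sum_im_i$. Put

$$E_i=(1+m_i)e^{-m_i}-1=-m_i^2\int_0^1se^{-sm_i}ds.$$

By (5) and $\|e^{-sm_i}\|\le e^2$, we have $\|E_ie^{m/k}\|\le6k\int\mu_i^2/\mu$. The difference of the two laws is $\sum_{k\ge1}\sum_{|S|=k}\prod_{i\in S}(E_ie^{m/k})$. Its norm is at most $\sum_{k\ge1}(6k\kappa)^k/k!$, which is $O(\kappa)$ for $\kappa\le1/20$. For larger $\kappa$ the claim is trivial. □

### 4.2 A Hidden Poisson Process

An *object* $o$ is a point or an unordered pair of points, with measure $do=dx$ or $dx\,dy/2$. It is *free* for $\omega$ if the following hold in $\omega\cup o$.

1. The points of $o$ are the tails of one edge with size in $I$. Let $a$ be its anchor, $r$ its length, and $\bar r=3r+1$.
2. No point of $\omega$ has its nearest neighbor in $o$.
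3. Each of the twelve discs of radius $\bar r/10$ centered at $a+1.1\bar r(\cos\frac{\pi j}6,\sin\frac{\pi j}6)$ contains at least two points of $\omega$.

Adding a free object adds one edge and changes no other. Under condition 3, any $w$ with $\|w-a\|\ge\bar r$ has another point of $\omega$ within distance $\|w-a\|-0.6\bar r$, so its nearest neighbor is not in $o$. Freeness therefore depends only on $\omega\cap B(a,3\bar r)$.

For $V\subset Q$, let $A_V(z)$ be the density in $z$ of the measure of free objects anchored in $V$. For type 1, polar coordinates about the nearest neighbor show that $A_V(z)$ is at most the number of points within $\sqrt\ell$ of $V$. For type 2, it is at most $|V|$.

**Lemma 5.** *We have $EA_V(z)=|V|f_0(z)$ with $f_0\gtrsim f$.*

*Proof.* By the Mecke formula, $f_0$ equals $e^{-u}$, or $e^{-u}/(2\beta)$, times the probability of conditions 2 and 3, averaged over the direction. In this probability the endpoints are fixed and the other points form a Poisson process outside $R_e$.

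As $u\to\infty$, the probability of condition 3 tends to one. If $w\notin R_e$ has the tail $x$ as its nearest neighbor, then $B(w,\|w-x\|)$ contains no other point. At least a third of this disc lies outside $R_e$, since the tails subtend an angle of at most $\pi/3$ at $w$. Thus condition 2 fails with probability at most

$$e^{-\pi r^2/3}+2\int_{\|w\|\ge r}e^{-\pi\|w\|^2/3}dw\longrightarrow0.$$

For bounded $u$, require condition 3 and require that $B(a,\bar r)$ contain no further points, except for exactly one in $B(y,r)\setminus B(x,r)$ in type 1. This implies condition 2. Its probability is $\gtrsim u$ in type 1 and $\gtrsim1$ in type 2. □

From now on, let $\Lambda=\ell^{-6}Mf$ and $\Pi=\operatorname{Poi}(\Lambda)$.

**Lemma 6.** *From $\omega\cap W_1$ and independent randomness, one can generate multisets $N\subset D_0$ and $N'$, by a rule not depending on $\mathcal C$, such that*

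$$(\omega\cap W_3,D)\approx(\omega\cap W_3,D+\Pi-N+N').$$

*Proof.* Fill at least half of $W_1$ with disjoint square tiles of side $\ell$. Call an object *admissible* for a configuration $\xi$ in a tile if it is free, it is anchored in the concentric square of side $\ell/3$, and $\xi$ has at most $2\ell^2$ points. This depends only on $\xi$.

Let $A_i(z)\le2\ell^2$ be the density of admissible objects in tile $i$, and let $A=\sum_iA_i$. We will evaluate these functions both at $\omega$ and at a thinned configuration $\omega^-$.

Put $\varepsilon=\ell^{-5}$. In each tile, list the objects $o\subset\xi$ that are admissible for $\xi\setminus o$. Their number is $n_i(\xi)\le2\ell^2+2$. Pick at most one of them, each with probability $\varepsilon$. Let $\omega^-$ be the configuration with the picked objects removed, and let $N$ consist of their values. Then $D=D(\omega^-)+N$.

Let $P$ be the Poisson law in a tile. By the Mecke formula, the remaining configuration and the picked object have joint law

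$$(1-\varepsilon n_i(\xi))P(d\xi)\ \text{ if none is picked},\qquad\varepsilon1_{\{o\text{ admissible for }\xi\}}\,do\,P(d\xi)\ \text{ otherwise}.$$

The remaining configuration therefore has density $Z_i=1-\varepsilon n_i+\varepsilon\int A_i$ with respect to $P$, and $1/2\le Z_i\le2$. Given $\omega^-$, the tiles independently contribute at most one value each, with intensities $\mu_i=\varepsilon A_i/Z_i\le4\varepsilon\ell^2$. By Lemma 4, the conditional law of $N$ is within $O(\varepsilon\ell^3)$ of a Poisson process with intensity $\mu=\sum_i\mu_i\ge\varepsilon A/2$.

Lemma 5 and $Z_i\ge1/2$ give $EA(\omega^-)\gtrsim Mf$. Here the restriction on the number of points costs only a superpolynomially small amount. Thus $\Lambda\le\varepsilon EA/4$. The $A_i$ are independent, so $\operatorname{Var}A\le2\ell^2EA$, and Chebyshev's inequality yields

$$E\int(\Lambda-\mu)_+\le\int\Lambda\,P(A<EA/2)\lesssim\varepsilon\ell^3.$$

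We may therefore replace $N$ by $\Pi+N'$, where $N'$ is conditionally Poisson with intensity $(\mu-\Lambda)_+$. □

### 4.3 Small Sizes Carry No Information

**Lemma 7.** *Let $\nu$ and $\nu+\eta$ be finite intensities, where $|\eta|\lesssim\delta\sqrt M|g|1_{\{u<u_*\}}$. With $\xi=\omega\cap(W_1\cup W_3)$,*

$$(\xi,D_0+\Pi+\operatorname{Poi}(\nu))\approx(\xi,D_0+\Pi+\operatorname{Poi}(\nu+\eta)).$$

*Proof.* Put $A=A_{W_2}$ and $\varphi=\eta/EA$. By (4) and Lemma 5,

$$|\varphi(1,u)|\lesssim\delta M^{-1/2}\psi(u),\qquad|\varphi(2,u)|\lesssim\delta M^{-1/2}\psi(u)/(1+u).$$

Let $H(o,\omega)=\varphi(z)$ if $o$ is free, is anchored in $W_2$ and has value $z$. Otherwise let $H(o,\omega)=0$. Define

$$S=\sum_{o\subset\omega}H(o,\omega\setminus o)-\int H(o,\omega)\,do.$$

Evaluate a function $|F|\le1$ at $(\xi,D_0+\Pi+\operatorname{Poi}(\nu+s\eta))$. The Mecke formula gives $E[SF]=E\int\varphi A\,\Delta_zF\,dz$. Hence, by (6),

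$$\frac d{ds}EF=E[SF]-E\int\varphi\,(A-EA)\,\Delta_zF\,dz.$$

Locality gives $\operatorname{Var}A(z)=\tilde O(M)$. Applying (5) to $\Pi$, given $\omega$, bounds the last term by

$$\Big(\int\varphi^2\operatorname{Var}(A)/\Lambda\Big)^{1/2}=\tilde O(e^{u_*}M^{-1/2})=o(1).$$

It remains to prove $ES^2\to0$, for which we may treat the two types separately. Distinct objects contributing to the sum are disjoint. Writing $\nabla_{o'}H(o)=H(o,\omega\cup o')-H(o,\omega)$, the Mecke formula gives

$$ES^2=E\int H^2\,do+E\iint\nabla_{o'}H(o)\,\nabla_oH(o')\,do\,do'.$$

The first term is $\int\eta^2/EA\lesssim\delta^2\log u_*=o(1)$.

For type 1, put $U_x=\min(\pi\operatorname{dist}(x,\omega)^2,u_*)$. Adding a point cannot increase $U_x$, so $|\nabla_{x'}H(x)|\lesssim\delta M^{-1/2}\psi(U_x)$. This difference vanishes unless $\|x-x'\|\lesssim\sqrt{1+U_x}$. Splitting according to the integer parts of $U_x$ and $U_{x'}$ bounds the second term by a constant times

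$$\delta^2\sum_{j,j'\ge0}\psi(j)\psi(j')J_K(j,j'),$$

for a fixed $K$. This is $O(\delta^2)$ by Lemma 3.

For type 2 with sizes $u\ge v$, the integrand vanishes unless both regions miss $\omega$ and the anchors are within $O(\sqrt{1+u})$ of each other. The second term is therefore at most a constant times

$$\delta^2\iint_{v\le u}\frac{\psi(u)\psi(v)}{1+v}e^{-u}\,dv\,du\lesssim\delta^2.\qquad\square$$

### 4.4 Decoupling the Selected Edges

**Lemma 8.** *Let $\nu^{\rm sel}$ be the intensity of the selected values. Then*

$$(\omega\cap Q,D+\Pi)\approx(\omega\cap Q,D_0+\Pi+\operatorname{Poi}(\nu^{\rm sel})).$$

*Proof.* **Step 1: reduction to pairs.** Give the edges independent uniform labels in $[0,1]$. Let $D_s$ consist of the kept values and the selected values with label at most $s$. For $|F|\le1$, abbreviate

$$F_s(\cdot)=F\big(\omega\cap Q,\ \cdot+\Pi+\operatorname{Poi}((1-s)\nu^{\rm sel})\big).$$

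Let $\omega'$ be an independent copy of $\omega$. Differentiating the thinning and using (6), we obtain

$$\frac d{ds}EF_s(D_s)=E\sum_{e\text{ selected in }\omega}\Delta_{z_e}F_s(D_s\setminus e)-E\sum_{e\text{ selected in }\omega'}\Delta_{z_e}F_s(D_s).\tag{7}$$

Group the edges $e$ by the cell $b$ containing their anchor. Let $D_s^b$ be $D_s$ without the edges anchored in cells within distance $\ell$ of $b$. The pair $(\omega\cap Q,D_s^b)$ is independent of the selected edges in $b$. The two sums thus cancel when the argument of $F_s$ is replaced by $D_s^b$.

Restore the omitted edges $e'\ne e$ one at a time, in the order of their labels. This expresses (7) as a difference of two expected sums of terms

$$\Delta_{z_e}\Delta_{z_{e'}}F_s(D_{e,e'}).\tag{8}$$

The multiset $D_{e,e'}$ contains neither edge. It is determined by the cells, the labels and the values of the other edges.

We may restrict to configurations in which all edges have length at most $\ell$ and every component of the nearest neighbor graph has graph diameter at most $3\ell^3$. Indeed, the expected number of longer edges is at most $Me^{-\ell^2}$. Following nearest neighbors gives a path with decreasing lengths that ends at the unique type 2 edge of its component. The expected number of decreasing paths with $k=\lceil\ell^3\rceil$ steps, each of length at most $\ell$, is at most $M(\pi\ell^2)^k/k!$. Both bounds are superpolynomially small, so the excluded configurations contribute $o(1)$ to (7).

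**Step 2: one cell and two bins.** Fix $b$ and the bins $J,J'$ containing the sizes $u,v$ of $e,e'$. Let $j,j'$ be their left endpoints. Set

$$\kappa_b(t)=\begin{cases}e^{(1/2-c)t}&\text{if }\operatorname{dist}(b,\partial\Omega)\le2\ell,\\ e^{-ct}&\text{otherwise.}\end{cases}$$

For any possible positions of the two edges, the probability that their regions contain no further points is at most a constant times

$$q=\kappa_b(j\vee j')\,e^{-(j+j')/2}.$$

For comparable sizes in one configuration, this follows from Lemma 2 and the strip estimate in the proof of Lemma 1. If the sizes differ by a factor exceeding two, use the larger region alone. If $e$ belongs to $\omega'$, multiply the two probabilities.

We claim that the expected sum of the corresponding terms (8) is

$$\tilde O\big(\kappa_b(j\vee j')/M\big).\tag{9}$$

Write the Poisson expectation as $e^{-M}\sum_n\frac1{n!}\int_{\Omega^n}$, doing the same for $\omega'$ when it occurs. Fix the number of points, the directed nearest neighbor graph, the pair $e,e'$, the labels, and the cell of every anchor.

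The undirected graph is a forest. Root each tree, and use as coordinates the positions of the roots and the size and direction of every edge. The Jacobian is constant. Fix all coordinates except $(u,v)$, and let $\Phi\subset J\times J'$ be the set of pairs for which the configuration lies in $\Omega$ and has the prescribed graph and cells.

Changing $u$ translates the subtree beyond $e$ along the direction of $e$, and changes no other edge length. The same holds for $v$. The moving points lie within $4\ell^4$ of $b$, far from $Q$. Hence $D_{e,e'}$, $\omega\cap Q$ and the restriction from Step 1 are constant on $\Phi$, as is the presence of the term (8) in the sum.

Let $\hat\Phi$ be the image of $\Phi$ when $J\times J'$ is rescaled to the unit square. On $J$ we have $\Lambda\gtrsim\ell^{-6}M|J|e^{-j}$. Applying (5) to $\Pi$ gives

$$\Big|E_\Pi\iint_\Phi\Delta_{z_e}\Delta_{z_{e'}}F_s(D_{e,e'})\,du\,dv\Big|\le\tilde O(e^{(j+j')/2}/M)\,|\hat\Phi|^{1/2}.\tag{10}$$

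A bounded measurable planar set satisfies the isoperimetric inequality

$$|\hat\Phi|^{1/2}\le\sum_{i=1}^2\liminf_{t\downarrow0}t^{-1}|\hat\Phi\setminus(\hat\Phi-t\mathbf e_i)|.\tag{11}$$

Indeed, each term on the right is at least the length of one essential coordinate projection, and the product of these lengths is at least $|\hat\Phi|$.

Integrate (11) over everything that was fixed. By Fatou's lemma, the term $i=1$ is at most $\liminf_{t\downarrow0}n(t)/(t|J||J'|)$. Here $n(t)$ is the expected number of pairs for which increasing $u$ by $t|J|$ leads out of $\Phi$. Such an increase moves points by $O(t)$. It can lead out of $\Phi$ only if one of the following occurs within $5\ell^4$ of $b$:

(a) $u$ is within $t|J|$ of the end of $J$;

(b) a point, or the midpoint of two points, is within $O(t)$ of $\partial\Omega$ or of a cell boundary;

(c) three points satisfy $\|w-w'\|=\|w-w''\|$ at some time during the motion.

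Apply the Mecke formula to the endpoints of $e,e'$ and to the at most three further points involved. The remaining points contribute a factor $O(q)$. The Lebesgue measure of the possible positions of these at most seven points is $\tilde O(|J||J'|)$.

Each of the three conditions reduces this bound to $\tilde O(t|J||J'|)$. For (a) this is immediate. For (b), integrate first over a common translation of the points. For (c), sum over the boundedly many choices of which of these points move, and describe the moving ones relative to the moving endpoint of $e$. The endpoints of $e'$ either both move or both stay. With all other coordinates fixed, $\|w-w'\|^2-\|w-w''\|^2$ is a polynomial of degree at most two in the length of $e$. For almost all coordinates it is not identically zero, so $u$ must lie within $t|J|$ of one of at most two values.

Thus $n(t)=\tilde O(t|J||J'|q)$, and the term $i=2$ is treated identically. The integral of $|\hat\Phi|^{1/2}$ is therefore $\tilde O(q)$. Together with (10), this proves (9).

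**Step 3: summation.** There are $O(\ell^2)$ pairs of bins, and $j\vee j'\le(1+c)\ell$.

- The $\tilde O(M^{1/2})$ cells near $\partial\Omega$ contribute $\tilde O(M^{-1/2+(1/2-c)(1+c)})=\tilde O(M^{-c/2})$.
- The other $\tilde O(M^{3/4})$ cells of $\Omega$ outside the cores contribute $\tilde O(M^{-1/4})$.
- In the remaining cells, selected edges have $j\ge u_*$. These cells contribute $\tilde O(e^{-cu_*})$.

All three bounds tend to zero uniformly in $s$ and $F$. Integrating (7) over $s\in[0,1]$ finishes the proof. □

## 5 PROOFS OF THEOREMS 1 AND 2

### 5.1 The Upper Bound

Put $T_i=\pi Md_i^2$. For $u\le\ell/10$, Equation (3) gives

$$P(T_1>u)=\frac1M\int_\Omega\Big(1-\frac{|B(x,r_u)\cap\Omega|}M\Big)^{M-1}dx=e^{-u}+\frac{LG(u)}{\sqrt M}+\tilde O(M^{-1}).$$

This is uniformly $(1+o(1))e^{-u}$. The bias of (2) is $\tilde O(M^{1/20-1/2})$, and by Lemma 1 its denominator is asymptotic to $\frac12\sqrt{\pi M}\log\ell$. Since $\int_0^u\psi\sim2\psi(u)$,

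$$E[h(T_1)^2]=\int_0^{\ell/10}2h(u)\psi(u)P(T_1>u)\,du=(4+o(1))\log\ell.$$

Next, write

$$\operatorname{Cov}(h(T_1),h(T_2))=\iint_{[0,\ell/10]^2}\psi(u)\psi(v)\big[P(T_1>u,T_2>v)-P(T_1>u)P(T_2>v)\big]\,du\,dv.$$

Given the rescaled positions $x,y$ of the two points, the joint probability is at most

$$\big(1-|(B(x,r_u)\cup B(y,r_v))\cap\Omega|/M\big)^{M-2}.$$

For disjoint discs, this is at most $1+O((u+v)/M)$ times the product of the two one-point probabilities. The excess contributes $O(1/M)$ to the covariance. Intersecting discs with $x$ within $\ell$ of $\partial\Omega$ contribute $\tilde O(M^{-3/2+1/10})$. The other intersecting discs contribute $O(1/M)$ by Lemma 3.

Hence $\operatorname{Var}\sum_ih(T_i)\le(4+o(1))M\log\ell$, and

$$E[(\hat L_M-L)^2]\le\frac{(4+o(1))M\log\ell}{\frac\pi4M\log^2\ell}=\frac{16/\pi+o(1)}{\log\ell}.$$

### 5.2 Reduction to a Poisson Experiment

Let $M_0=(\gamma+o(1))M$ be the area of the core of $Q^+$, and define

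$$\nu_L=\big((M-M_0)f+\sqrt MLg\big)1_{\{u\ge u_*\}},\qquad Y_L=\operatorname{Poi}(\nu_L).$$

By (4), $\nu_L\ge(1-\gamma-o(1))Mf$ on its support. By Lemma 1, the Fisher information about $L$ in $Y_L$ satisfies

$$\int_{u\ge u_*}\frac{Mg^2}{\nu_L}\le(1+o(1))\sigma^2,\qquad\sigma^2=\frac{\pi\log\ell}{16(1-\gamma)}.\tag{12}$$

Indeed, $g^2/f\sim\pi/(16u)$ for type 1, and $g^2/f$ is integrable for type 2.

**Lemma 9.** *Fix $K$. For each $L_0\in(0,2/\rho]$ there is a Markov kernel $\mathsf T$, not depending on $\mathcal C$, such that $(d_1,\dots,d_M)\approx\mathsf T(Y_{L(\mathcal C)})$. This holds uniformly in $L_0$ and in $\mathcal C\in\mathcal K_\rho$ with $|L(\mathcal C)-L_0|\le K\delta$.*

*Proof.* Let $M_1\ge M^{3/4}$ be the area of $\Omega$ outside all cores. By (3),

$$\nu^{\rm sel}=\nu_L+(M_1f+\sqrt MLg)1_{\{u<u_*\}}+\tilde O(e^{-u/2}).$$

The middle term is nonnegative by (4).

First apply Lemma 8. By (5) and (6), the presence of $\Pi$ allows us to drop the error term in $\nu^{\rm sel}$ at a cost of $\tilde O((\int e^{-u}/\Lambda)^{1/2})=\tilde O(M^{-1/2})$. Lemma 7 then replaces $L$ by $L_0$ in the middle term. Finally, apply the rule of Lemma 6. We obtain

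$$(\omega\cap W_3,D)\approx(\xi,Z+Y_L),\tag{13}$$

where $(\xi,Z)$ is independent of $Y_L$ and its law does not depend on $\mathcal C$.

We now fix the sample size. Let $W$ be concentric with $W_3$ and of half its side. On $\Omega\setminus W$, the process of $M$ uniform points has density

$$w(n)=\frac{P(\operatorname{Poisson}(|W|)=M-n)}{P(\operatorname{Poisson}(M)=M)}$$

with respect to $\omega$, where $n$ is the number of points outside $W$. The function $w$ is bounded and has Lipschitz constant $O(M^{-1/2})$. Reweighting by $w$, and replacing the points in $W$ by $M-n$ uniform points, produces the sample of size $M$.

With probability $1-o(1)$, no edge of $\omega$ is missing from $D$, and all nearest neighbor distances before and after the replacement are at most $\ell$. On this event, $(\omega\cap W_3,D)$ determines $n$. Together with the new points it also determines the new distances, since only points within $\ell$ of $W$ are affected. Listing these distances in uniformly random order gives $(d_1,\dots,d_M)$, up to scaling.

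Thus $P_{\mathcal C}$ is obtained from either side of (13), up to $o(1)$ in total variation, by reweighting with $w$ and applying a fixed kernel.

The number of distances represented by $Y_L$ has variance $O(Me^{-u_*}+\sqrt M)=o(M)$. Its mean differs from the mean at $L_0$ by $O(\delta\sqrt M)$. In the argument of $w$, we may therefore replace this number by its rounded mean at $L_0$, with an $L^1$ error of $o(1)$. The weight then depends only on $(\xi,Z)$ and has mean $1+o(1)$.

The kernel $\mathsf T$ draws $(\xi,Z)$ from the normalized reweighted law, adds $Y_L$, and performs the replacement. □

### 5.3 The Lower Bounds

*Proof of Theorem 1.* The upper bound was proved in Section 5.1. For the lower bound we use the Cramér–Rao inequality, in the manner of Hodges and Lehmann [7].

Fix $K$. Choose $L_0$ so that, for large $M$, every $L\in[L_0,L_0+K/\sigma]$ is the perimeter of a set in $\mathcal K$. Suppose that an estimator has mean squared error at most $v^2/\sigma^2$ on these sets. Projecting it onto the interval does not increase this error, and bounds the loss by $K^2/\sigma^2$.

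By Lemma 9, composing it with $\mathsf T$ gives an estimator based on $Y_L$ whose mean squared error is at most $(v^2+o(1))/\sigma^2$ throughout the interval. Let $m(L)$ be its expectation. Then $|m(L)-L|\le(v+o(1))/\sigma$. The Cramér–Rao inequality and (12) give $|m'(L)|\le v+o(1)$. Comparing the endpoints of the interval, we find

$$K\le2v+Kv+o(1).$$

Hence the lower limit of $\log\ell$ times the minimax error is at least

$$\frac{16(1-\gamma)}\pi\Big(\frac K{K+2}\Big)^2.$$

Let $K\to\infty$ and $\gamma\to0$. □

*Proof of Theorem 2.* Write $L,L'$ for the two perimeters. If $|L-L'|>5\delta$, the claimed bound is trivial. Otherwise, Lemma 9 with $L_0=L$ and Equation (12) give

$$d_{TV}(P_{\mathcal C},P_{\mathcal C'})\le d_{TV}(Y_L,Y_{L'})+o(1)\le\tfrac12\sigma|L-L'|+o(1).$$

The last step uses that the $L^1$ norm of the score is at most the square root of the Fisher information. Since $|L-L'|/\delta\le5$ and $\gamma$ is arbitrary, the theorem follows. □
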